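# On estimation of symmetric norms of a regression function

Claude

*Autonomous unpublished manuscript*

*Keywords:* non-smooth functionals, symmetric norms, majorization, modulus of continuity, rate of estimation.

*Mathematics Subject Classification.* 62G05; Secondary 62C20, 62G20.

**Abstract**

A signal is observed in Gaussian noise, and its norm is to be estimated. Optimal rates are known for particular norms, each with its own estimator. We treat all symmetric norms at once and, more generally, all convex positively homogeneous functionals which are invariant under rearrangements.

In the sequence model we construct a single estimate of the signal whose norm is minimax, within an absolute constant, for every symmetric norm simultaneously. The minimax risk is identified with a modulus of continuity.

For a function of Hölder smoothness $\beta$ observed in white noise, we find the rate for every such functional which is continuous on some $L_p$, $p<\infty$. If the functional is determined by finitely many moments of the function, the rate is $n^{-\beta/(2\beta+1-1/m)}$, and the order $m$ of the last moment is necessarily $1$ or even. In all other cases the rate is $n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}$. Again one estimate attains all these rates.

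## 1 Introduction

A theory of functional estimation should tell, for a given functional, how accurately it can be estimated and by which procedure. For linear functionals the risk is described by a modulus of continuity, see Donoho and Liu (1991). For smooth functionals, Ibragimov, Nemirovski and Khasminski (1986) gave general conditions under which the rate $n^{-1/2}$ is attained. A norm belongs to neither class.

Lepski, Nemirovski and Spokoiny (1999) discovered that the $L_r$ norms of a Hölder function fall into two groups. For even $r$ the rate is $n^{-\beta/(2\beta+1-1/r)}$. For the other $r$, the rate $n^{-\beta/(2\beta+1)}$ of recovering the function itself can be improved at most logarithmically. Their lower bounds use two priors with matching moments. Cai and Low (2011) sharpened this method for the $\ell_1$ norm of a Gaussian mean. Han, Jiao and Mukherjee (2020) obtained the rate $(n\log n)^{-\beta/(2\beta+1)}$ for non-even $r$ over Besov balls with finite integrability index, a scale which excludes Hölder balls.

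The general results that followed concern *additive* functionals $\sum_i\phi(\theta_i)$. Polyanskiy and Wu (2019) describe their risk by a $\chi^2$ modulus, and Collier and Comminges (2019) by polynomial approximation of $\phi$. These arguments rest on linearity in the empirical distribution of the coordinates. A Lorentz norm, a sum of the $k$ largest coordinates or a maximum of several norms has no such structure.

A related question is whether one estimate of the parameter can be plugged into many functionals. For discrete distributions, Acharya, Das, Orlitsky and Suresh (2017) and Han, Jiao and Weissman (2018) showed that this is possible when the required accuracy is low. Han (2021) showed, under a mild condition on the estimate, that at high accuracy it is impossible for the class of Lipschitz additive functionals.

We prove that in the Gaussian sequence model convexity and homogeneity can replace additivity, and that they leave no price for universality. One plug-in estimate is minimax for all symmetric norms, up to a constant which depends neither on the norm nor on the dimension. This covers the $\ell_2$ norm, where the naive estimate is improved by a power of the dimension, the $\ell_1$ norm, where the gain is logarithmic, and the $\ell_\infty$ norm, where there is no gain in order. The proof also shows that lower bounds based on two explicit priors always give the right order.

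We then show that the two groups found by Lepski, Nemirovski and Spokoiny exhaust all rearrangement invariant norms dominated by some $L_p$ norm, $p<\infty$. A polynomial gain occurs exactly when the norm is a function of finitely many moments, and the rate is then that of an even $L_r$ norm. The parity is forced by convexity. All the remaining norms share one rate, logarithmic factor included. As a consequence we find the norms which can be estimated at the rate of the corresponding hypothesis testing problem.

Section 2 contains the statements. The estimates are described in Section 3, and the proofs are collected in Section 4.

## 2 Problem and main results

We begin with the sequence model
$$Y_i=\theta_i+\sigma\xi_i,\qquad i=1,\dots,N,\tag{2.1}$$
where $N\ge2$, $\sigma>0$ is known, the $\xi_i$ are independent $\mathcal N(0,1)$, and $\theta\in\mathbb R^N$ is arbitrary. A functional $F:\mathbb R^N\to\mathbb R$ is called *symmetric* if it is convex, positively homogeneous and invariant under permutations of the coordinates. Its minimax risk is
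$$\mathcal R_s(F,N)=\inf_{\widehat F}\sup_{\theta\in\mathbb R^N}E_\theta|\widehat F-F(\theta)|.$$

**Theorem 2.1** *There exist an absolute constant $C$ and an estimate $\widehat\theta=\widehat\theta(Y)\in\mathbb R^N$ such that*
$$\sup_{\theta\in\mathbb R^N}E_\theta\,\sup_F\frac{|F(\widehat\theta)-F(\theta)|}{\mathcal R_s(F,N)}\le C,$$
*the inner supremum being taken over all nonzero symmetric functionals.*

By homogeneity the risk is proportional to $\sigma$, and from now on we take $\sigma=1/2$. Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, $\varphi=\varphi_1$, and let $\Phi$ be the standard normal distribution function. For $x\in\mathbb R$ put
$$a_\theta(x)=\sum_ie^{-(x-\theta_i)^2},\qquad \ell_\theta(x)=\sum_i(\theta_i-x)_+,\qquad\bar\ell_\theta=\ell_\theta*\varphi,$$
$$w_\theta(x)=N^{-1/2}+N^{-1}\sum_i\Phi(\theta_i-x).$$
Fix $\alpha=2^{-14}$; no constant in this paper has been optimized. Let $d(\theta,\theta')$ be the smallest $\tau$ such that, for all $x$ and both signs,
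$$\begin{aligned}
\|\theta-\theta'\|_\infty&\le\tau\sqrt{\log(eN)},\\
|a_\theta-a_{\theta'}|&\le\tau N^{1/4}(1+a_\theta+a_{\theta'})^{1/4},\\
|\bar\ell_{\pm\theta}-\bar\ell_{\pm\theta'}|&\le\tau\sqrt N\,(w_{\pm\theta}+w_{\pm\theta'})^\alpha .
\end{aligned}\tag{2.2}$$

**Theorem 2.2** *There exist positive absolute constants $c,C,\tau_0$ such that for every $N$ and every symmetric $F$*
$$c\,\omega(F)\le\mathcal R_s(F,N)\le C\,\omega(F),\qquad\omega(F)=\sup\{F(\theta)-F(\theta'):\ d(\theta,\theta')\le\tau_0\}.$$

We now pass to the white noise model
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],\quad n\ge3.\tag{2.3}$$
Here $f$ belongs to the Hölder class $\Sigma$ with known $\beta,L>0$. This means that $\|f\|_\infty\le1$ and $|f^{(l)}(t)-f^{(l)}(s)|\le L|t-s|^{\beta-l}$, where $l=\lceil\beta\rceil-1$.

Let $F\not\equiv0$ be a continuous functional on $L_p[0,1]$ for some $1\le p<\infty$. We call it *symmetric* if it is convex and positively homogeneous, and $F(f)$ depends only on the distribution of $f$ under Lebesgue measure. Put
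$$\mathcal R^*(F,n)=\inf_{\widehat F}\sup_{f\in\Sigma}E_f|\widehat F-F(f)|.$$
Identifying $\theta\in\mathbb R^N$ with a step function on $N$ equal intervals, we may also consider $F$ in model (2.1).

The *order* of $F$ is the least integer $m$ such that $F(f)=F(g)$ whenever $f,g$ are bounded and $\int f^j=\int g^j$ for $j=1,\dots,m$. If there is no such integer, the order is $\infty$.

**Theorem 2.3** *The order $m$ of a symmetric functional is $1$, an even integer, or $\infty$. If $m$ is even, then for some $c,C>0$ and all bounded $f$*
$$c\|f\|_m\le|F(f)|+|F(-f)|+\|f\|_1\le C\|f\|_m.\tag{2.4}$$

The order alone determines the rate. Let
$$\varrho_n(m)=n^{-\frac{\beta}{2\beta+1-1/m}}\quad(m<\infty),\qquad\varrho_n(\infty)=n^{-\frac\beta{2\beta+1}}(\log n)^{-\frac{\beta+1}{2\beta+1}}.$$

**Theorem 2.4** *There exist estimates $\widehat f_n$, depending on $\beta,L$ only, with the following property. For every symmetric functional $F$, of order $m\le\infty$, there are $c,C>0$ depending on $F,\beta,L$ such that for all large $n$*
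$$c\,\varrho_n(m)\le\mathcal R^*(F,n)\le\sup_{f\in\Sigma}E_f|F(\widehat f_n)-F(f)|\le C\varrho_n(m).$$
*In the sequence model, as $N\to\infty$, $\mathcal R_s(F,N)\asymp N^{-1/(2m)}$ if $m<\infty$, and $\mathcal R_s(F,N)\asymp(\log N)^{-1/2}$ if $m=\infty$.*

For example, $\max(2\|f\|_2,\|f\|_6)$ has order $6$. A rearrangement invariant norm dominates a multiple of the $L_1$ norm. So by (2.4) it has infinite order unless it is equivalent to an even $L_m$ norm. This applies to $L_r$ with non-even $r$, to the Lorentz norms $L_{r,q}$ with $1<r<\infty$, $q\ne r$, and to $L\log L$.

The mean of the largest $10\%$ of the values of $f$ and the Gini difference $\iint|f(t)-f(s)|\,dt\,ds$ also have infinite order, because they are continuous on $L_1$ and are not functions of $\int f$. Equivalent norms may have different rates, as $\|f\|_4$ and $\|f\|_4+\|f\|_1$ do. Norms such as $\|f\|_\infty$, which are dominated by no $L_p$ norm with $p<\infty$, are covered by Theorems 2.1 and 2.2 only.

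Finally, consider testing $f=0$ against $\{f\in\Sigma:F(f)\ge\rho\}$. For $F=\|\cdot\|_r$, $2\le r<\infty$, the minimax separation rate is $n^{-\beta/(2\beta+1-1/r)}$, see Ingster (1993).

**Corollary 2.1** *Let $F$ be a rearrangement invariant norm, continuous on some $L_p$, $p<\infty$. If its order is finite, the rates of estimation and of testing coincide. Otherwise testing is faster by a power of $n$.*

Indeed, in the first case $F$ is equivalent to $\|\cdot\|_m$. In the second case $F\le C\|\cdot\|_p$ for an even $p$, so the separation rate is at most of order $\varrho_n(p)$.

## 3 Estimation procedures

Both estimates minimize a contrast which is continuous in the parameter for the uniform norm. To "minimize" means to take the first element of a fixed countable dense set at which the contrast is within $1$ of its infimum. We make no claim of computational efficiency.

### 3.1 The sequence model

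The statistics
$$\widehat a(x)=\sqrt2\sum_ie^{-2(x-Y_i)^2},\qquad\widehat\ell_\pm=\ell_{\pm Y}*\varphi_{\sqrt3/2}$$
are unbiased for $a_\theta$ and $\bar\ell_{\pm\theta}$. The estimate $\widehat\theta$ minimizes over $\mathbb R^N$ the contrast
$$D(\theta)=\frac{\|Y-\theta\|_\infty}{\sqrt{\log(eN)}}+\sup_x\frac{|\widehat a-a_\theta|}{N^{1/4}(1+a_\theta)^{1/4}}+\max_\pm\sup_x\frac{|\widehat\ell_\pm-\bar\ell_{\pm\theta}|}{\sqrt N\,w_{\pm\theta}^\alpha}.\tag{3.1}$$

We shall not compute the bias of $F(\widehat\theta)$. Instead, we show that any two vectors which fit the data can be perturbed into two priors which are hard to distinguish. The perturbation matches local moments, in the spirit of Han, Jiao and Weissman (2018). It is majorized by a vector with about $\sqrt N$ nonzero coordinates which is itself undetectable. By convexity, its effect on any symmetric functional is at most of the order of the minimax risk of that functional.

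### 3.2 The white noise model

Let $\Pi_J$ be the orthogonal projector onto piecewise polynomials of degree less than $\beta$ on the dyadic intervals of length $2^{-J}$. The projection estimate is $\widetilde f_J=\Pi_Jf+\zeta_J$, where $\zeta_J$ is a centered Gaussian process, independent on different intervals, and
$$\|f-\Pi_Jf\|_\infty\le C2^{-J\beta},\qquad E\zeta_J^2(t)\le C2^J/n.\tag{3.2}$$
Let the $\zeta'_J$ be built in the same way from an independent Wiener process, and let $G$ be an independent $\mathcal N(0,1)$ variable. We write $E'$ for the expectation over $\zeta'$ and $G$. Functions on $[0,1]$ are regarded as random variables, so that expressions like $g+\varepsilon G$ make sense.

As in Ibragimov, Nemirovski and Khasminski (1986) and Lepski, Nemirovski and Spokoiny (1999), we remove bias by adding imaginary noise. The variable $\zeta_J(t)+i\zeta'_J(t)$ is rotation invariant, so averaging over it reproduces any entire function of exponential type.

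*Finite order $m$.* Let $h=2^{-J}$ be the largest such number not exceeding $n^{-1/(2\beta+1-1/m)}$. Put $\varepsilon=h^\beta$ and $m'=m/(m-1)$, and define
$$\widehat I(P)=E'\!\int_0^1P(\widetilde f_J+i\zeta'_J+\varepsilon G)\,dt,\qquad D_m(g)=\sup_P\frac{|\widehat I(P)-EP(g+\varepsilon G)|}{\varepsilon\|P'(g+\varepsilon G)\|_{m'}}.\tag{3.3}$$
The supremum is over nonconstant convex polynomials of degree at most $m$.

*Infinite order.* Let $Z$ be an independent variable with an even Schwartz density whose Fourier transform vanishes outside $[-1,1]$. The function $\Psi(x)=E(x+Z)_+$ has this density as its second derivative, and $0\le\Psi'\le1$. Hence $\Psi$ is entire and
$$|\Psi(x+u)-\Psi(x)|\le Ce^{|u|},\qquad x\in\mathbb R,\ u\in\mathbb C.\tag{3.4}$$

Now let $h=2^{-J}$ be the largest such number not exceeding $(n^{-1}\log n)^{1/(2\beta+1)}$. Put $K=\lfloor J/4\rfloor$ and $\varepsilon=\Lambda h^\beta/\log n$, where $\Lambda=\Lambda(\beta,L)\ge1$ is chosen in Lemma 4.9. We want to estimate $T_f(x)$, where
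$$T_g(x)=\int_0^1\Psi\Big(\frac{g(t)-x}\varepsilon\Big)dt=\varepsilon^{-1}E(g+\varepsilon Z-x)_+.\tag{3.5}$$
The fine scales are too noisy to be used directly. We therefore damp them and then extrapolate in the damping parameter. For $z\in\mathbb C$ let
$$\widetilde f^z=\widetilde f_J+\sum_{j=1}^Kz^j(\widetilde f_{J+j}-\widetilde f_{J+j-1}),$$
and define $f^z,\zeta^z,\zeta'^z$ in the same way from $\Pi_jf,\zeta_j,\zeta'_j$. Put
$$\widehat T(x,z)=E'\!\int_0^1\Psi\Big(\frac{\widetilde f^z+i\zeta'^z-x}\varepsilon\Big)dt.$$
Let $\widehat T(x)$ be the value at $z=1$ of the Taylor polynomial of degree $K$ of $\widehat T(x,\cdot)$ at $0$. With $\nu=\min(1,\beta)/(20(2\beta+1))$ and $\mathcal X=n^{-1}\mathbb Z\cap[-2,2]$, set
$$D_\infty(g)=h^{-\beta}\|\widetilde f_J-g\|_\infty+n^\nu\max_{x\in\mathcal X}|\widehat T(x)-T_g(x)|.$$

We shall see that $E_fD_m(f)\le C_m$ for each $m\le\infty$, with $C_m$ depending on $m,\beta,L$ only. The estimate $\widehat f_n$ minimizes over $\Sigma$ the contrast
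$$D_\infty(g)+\sum_{m\le n}2^{-m}C_m^{-1}D_m(g).\tag{3.6}$$

## 4 Proofs

The letter $\kappa$ denotes positive constants which may change from line to line. In Section 4.1 they are absolute. Afterwards they may depend on $\beta,L,m$, and on $F$ when $F$ is involved.

We write $H_j$ for the monic Hermite polynomials orthogonal with respect to $\varphi$. We use the expansion $e^{xy-y^2/2}=\sum_jH_j(x)y^j/j!$ and Cramér's inequality $|H_j(x)|\le\kappa\sqrt{j!}\,e^{x^2/4}$.

Let $S_k(u)$ be the sum of the $k$ largest coordinates of $u$. If $S_k(u)\le S_k(v)$ for all $k$, with equality for $k=N$, then $u$ is a convex combination of permutations of $v$. This is the majorization theorem of Hardy, Littlewood, Pólya and Rado, see Marshall, Olkin and Arnold (2011). In that case $F(u)\le F(v)$ for every symmetric $F$.

### 4.1 Proof of Theorems 2.1 and 2.2

Let $Q=Q(F)$ be the infimum of those $q$ for which some estimate satisfies $\sup_\theta P_\theta(|\widehat F-F(\theta)|>q)\le10^{-3}$. By Markov's inequality, $Q\le10^3\mathcal R_s(F,N)$. The main step is the following.

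**Proposition 4.1** *If $\tau\ge1$ and $d(\theta,\theta')\le\tau$, then $|F(\theta)-F(\theta')|\le\kappa\tau^2Q(F)$ for every symmetric $F$.*

We first derive the theorems. By (3.1),
$$d(\widehat\theta,\theta)\le D(\widehat\theta)+D(\theta)\le\widehat\tau:=2D(\theta)+1,$$
and $E_\theta\widehat\tau^2\le\kappa$ by Lemma 4.2 below. The proposition gives $|F(\widehat\theta)-F(\theta)|\le\kappa\widehat\tau^2Q(F)$ for all $F$ at once. It also shows that $Q(F)>0$ when $F\not\equiv0$. This proves Theorem 2.1, and shows that $\mathcal R_s(F,N)$ and $Q(F)$ agree up to absolute constants.

Choose an absolute $\tau_0\ge1$ with $P_\theta(\widehat\tau>\tau_0)\le10^{-3}$. Then $Q\le\omega(F)\le\kappa\tau_0^2Q$, which proves Theorem 2.2.

We need five lemmas.

**Lemma 4.1** *Let $c_0=2^{-10}$, and let $U_1,\dots,U_N$ be independent with $\sum_iEe^{c_0(U_i-\theta_i)^2}\le\kappa N$. Then*
$$E\|U-\theta\|_\infty^2\le\kappa\log(eN),\qquad E\sup_x\frac{|\ell_U(x)-E\ell_U(x)|^2}{w_\theta(x)^{2\alpha}}\le\kappa N.$$

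**Proof.** The first bound follows from Jensen's inequality. For the second, write
$$(U_i-x)_+-(\theta_i-x)_+=\int_0^1(U_i-\theta_i)\,\mathbf 1\{\theta_i+s(U_i-\theta_i)>x\}\,ds.$$
For fixed $U$ and $s$, the sets of indices selected by the indicator are nested in $x$. Symmetrization, Doob's inequality and the Cauchy–Schwarz inequality therefore give
$$E\sup_{x\ge x_0}|\ell_U-E\ell_U|^2\le16\sum_iE(U_i-\theta_i)^2\mathbf 1\{U_i\vee\theta_i>x_0\}\le\kappa\Big(N\sum_iP(U_i\vee\theta_i>x_0)\Big)^{1/2}.$$
Let $w=w_\theta(x_0)<2$ and $y\ge0$. Since $\Phi(-y)\ge e^{-y^2}/\kappa$, at most $\kappa Nwe^{y^2}$ of the $\theta_i$ exceed $x_0-y$. So the last sum is at most $\kappa N(we^{y^2}+e^{-c_0y^2})$. Taking $e^{y^2}=(2/w)^{1/2}$, we bound the whole expression by $\kappa Nw^{c_0/4}=\kappa Nw^{4\alpha}$. As $w_\theta$ is decreasing, it remains to sum over the sets $\{2^{-j}<w_\theta\le2^{1-j}\}$, $j\ge0$. ∎

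**Lemma 4.2** *$E_\theta D^2(\theta)\le\kappa$.*

**Proof.** The first term of (3.1) is covered by Lemma 4.1. So is the third, by Jensen's inequality, because $\widehat\ell_\pm=E(\ell_U\mid Y)$ with $U=\pm Y+\frac{\sqrt3}2\xi'$ and $\xi'$ an independent copy of $\xi$.

For the second term put $a=a_\theta$ and $\eta=\widehat a-a$. The summands of $\widehat a$ are independent, nonnegative and bounded. Rosenthal's inequality gives $E\eta^4\le\kappa(1+a)^2$ and $E\eta^6\le\kappa a(1+a)^2$. The integrals of $a$, $|a'|$ and $E(\eta')^2$ are at most $\kappa N$. Bounding a function which vanishes at infinity by its variation, we get
$$E\sup_x\frac{\eta^4}{1+a}\le\int E\Big[\frac{4|\eta|^3|\eta'|}{1+a}+\frac{\eta^4|a'|}{(1+a)^2}\Big]\le\kappa\int\Big(\sqrt{aE(\eta')^2}+|a'|\Big)\le\kappa N.\qquad∎$$

**Lemma 4.3** *Let $U,V$ be random vectors such that each of the events $|F(U)-A_0|>\delta$ and $|F(V)-A_1|>\delta$ has probability at most $10^{-3}$. Suppose that the Kullback distance between the laws of $V+s\xi$ and $U+s\xi$ is at most $4$. Then $|A_0-A_1|\le2\delta+4sQ$.*

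**Proof.** At noise level $s$ the quantity $Q$ becomes $2sQ$. If the conclusion failed, a nearly optimal estimate would give a test between the two laws whose error probabilities sum to at most $4\cdot10^{-3}$. But this sum is at least $e^{-4}/2$, see Tsybakov (2009, Lemma 2.6). ∎

The next lemma is where convexity is used.

**Lemma 4.4** *Let $\lambda\ge1$ and $\|u-\theta\|_\infty\le\lambda\sqrt{\log(eN)}$. Suppose that $|\ell_{\pm u}-\ell_{\pm\theta}|\le\lambda\sqrt N\,w_{\pm\theta}^\alpha$ everywhere, for both signs. Then $|F(u)-F(\theta)|\le\kappa\lambda^{1+\alpha}Q$.*

**Proof.** Let $N_0=\lfloor\sqrt N\rfloor$. Put $v_i=(\log(e\sqrt N/i))^{1/2}$ for $i\le N_0$, and $v_i=0$ otherwise. Note that $S_N(v)\le\sum_{i\le N_0}e^{v_i^2/2}\le2\sqrt{eN}$. We first show that, with $\mathbf 1=(1,\dots,1)$,
$$|F(\pm v)|+|F(\pm\mathbf 1/\sqrt N)|\le\kappa Q.\tag{4.1}$$
For the second term apply Lemma 4.3 with $s=1/2$, $U=0$ and $V=\pm\mathbf 1/\sqrt N$. For the first, let $V$ be a uniformly random permutation of $\pm v/\sqrt8$. With $\pi$ a uniform permutation, the $\chi^2$ distance satisfies
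$$1+\chi^2=Ee^{\frac12\sum v_iv_{\pi(i)}}\le Ee^{\frac12\sum v_i^2\mathbf 1\{\pi(i)\le N_0\}}\le\prod_{i\le N_0}\Big(1+\frac{N_0}N(e^{v_i^2/2}-1)\Big)\le e^{2\sqrt e}.$$
The first inequality follows from $2v_iv_{\pi(i)}\le v_i^2\mathbf 1\{\pi(i)\le N_0\}+v_{\pi(i)}^2\mathbf 1\{i\le N_0\}$ and the Cauchy–Schwarz inequality. For the second, expand the product and note that $j$ given indices are all mapped into $\{1,\dots,N_0\}$ with probability at most $(N_0/N)^j$. Thus the Kullback distance is at most $2\sqrt e<4$, and (4.1) follows.

Next we show that, with $\lambda'=\kappa\lambda^{1+\alpha}$,
$$|S_k(\pm u)-S_k(\pm\theta)|\le\lambda'S_k(v),\qquad k=1,\dots,N.\tag{4.2}$$
It suffices to treat the plus sign. Recall that $S_k(u)=\min_x(kx+\ell_u(x))$, the minimum being attained at the $k$-th largest coordinate $u_{(k)}$.

If $k\ge N_0$, the left side of (4.2) is at most $2\lambda\sqrt N$, while $S_k(v)\ge\sqrt N/2$. If $k\le N^{(1-\alpha)/2}$, the left side is at most $k\lambda\sqrt{\log(eN)}\le\kappa\lambda kv_k$.

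For the remaining $k$, let $x_0$ be either $u_{(k)}$ or $\theta_{(k)}$. In both cases
$$\#\{i:\theta_i>x_0+1\}\le\ell_\theta(x_0)-\ell_\theta(x_0+1)\le k+4\lambda\sqrt N.$$
At $x=x_0+1+v_k\sqrt{2/\alpha}$ we therefore have $w_\theta(x)\le6\lambda N^{-1/2}+e^{-v_k^2/\alpha}$, and hence $|\ell_u(x)-\ell_\theta(x)|\le\kappa\lambda^{1+\alpha}k$. The choice $x_0=\theta_{(k)}$ gives
$$S_k(u)\le kx+\ell_u(x)\le S_k(\theta)+k(x-x_0)+\kappa\lambda^{1+\alpha}k,$$
and the choice $x_0=u_{(k)}$ gives the same with $u$ and $\theta$ exchanged. Since $v_k\ge1$, this proves (4.2).

Finally let $c=N^{-1}\sum(u_i-\theta_i)$ and $u'=u-c\mathbf 1$. By (4.2) with $k=N$, we have $|c|\le\kappa\lambda'/\sqrt N$ and $k|c|\le\lambda'S_k(v)$. Let $\check v$ be $v$ in reverse order. Since $u'$ and $\theta$ have equal sums and $N_0\le N/2$,
$$S_k(u')-S_k(\theta)=S_{N-k}(-u')-S_{N-k}(-\theta)\le2\lambda'\min\{S_k(v),S_{N-k}(v)\}=2\lambda'S_k(v-\check v).$$
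So $u'$ is majorized by $\theta^\downarrow+2\lambda'(v-\check v)$, where $\theta^\downarrow$ is $\theta$ in decreasing order. Hence
$$F(u)\le F(\theta)+2\lambda'(F(v)+F(-v))+F(c\mathbf 1)\le F(\theta)+\kappa\lambda'Q.$$
As (4.2) is symmetric in $u$ and $\theta$, the lemma follows. ∎

The following bound is standard, cf. Cai and Low (2011) and Wu and Yang (2020).

**Lemma 4.5** *Let the law $\pi_0$ have mean $b$ and variance $\sigma_0^2$, and let $e^{(y-b)^2/s^2}$ be integrable under $\pi_0$ and $\pi_1$. With $m_j=\int(y-b)^jd(\pi_0-\pi_1)$,*
$$\chi^2(\pi_1*\varphi_s,\pi_0*\varphi_s)\le e^{\sigma_0^2/(2s^2)}\sum_j\frac{m_j^2}{s^{2j}j!}.$$

**Proof.** We may take $b=0$, $s=1$. By Jensen's inequality $\pi_0*\varphi\ge e^{-\sigma_0^2/2}\varphi$. Also $(\pi_0-\pi_1)*\varphi=\varphi\sum m_jH_j/j!$. Now use orthogonality. ∎

**Proof of Proposition 4.1.**

*Step 1: localization.* For $z\in\mathbb R$ define the measures
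$$\mu_0^z=\sum_i\varphi(z-\theta_i)\delta_{\theta_i},\qquad\mu_1^z=\sum_i\varphi(z-\theta'_i)\delta_{\theta'_i}.$$
Let $p_0(z),p_1(z)$ be their masses, $\rho=p_0+p_1$ and $\gamma=(1+\rho)/(2N)\le1$. We often omit the argument $z$. Put
$$c_j=\int H_j(y-z)\,d(\mu_0^z-\mu_1^z)(y)=(p_0-p_1)^{(j)}(z).$$
We have $p_0(z)=\pi^{-1}\int a_\theta(x)e^{-(z-x)^2}dx$, and similarly for $p_1$. By Cramér's inequality, the $j$-th derivative of $e^{-y^2}$ is bounded by $\kappa2^{j/2}\sqrt{j!}\,e^{-y^2/2}$. By Hölder's inequality,
$$\int(1+a_\theta+a_{\theta'})^{1/4}(x)\,e^{-(z-x)^2/2}dx\le\kappa(1+\rho)^{1/4}.$$
So (2.2) yields
$$|c_j|\le A\,2^{j/2}\sqrt{j!},\qquad A=\kappa_1\tau\sqrt N\,\gamma^{1/4},\tag{4.3}$$
with $\kappa_1\ge1$. Let
$$k=2+\lfloor\tfrac14\log_2(1/\gamma)\rfloor,\qquad g(y)=\varphi(y-z)\sum_{j<k}c_jH_j(y-z)/j!\,.$$
The signed density $g$ has the same moments of orders $0,\dots,k-1$ as $\mu_0^z-\mu_1^z$. By (4.3) and Cramér's inequality,
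$$|g(y)|\le Be^{-(y-z)^2/4},\qquad B=\kappa_2\tau\sqrt N\,\gamma^{1/8}.$$
We take $\kappa_2\ge3\kappa_1$, so that $B\ge\max(1,3A)$.

Call $z$ *heavy* if $\rho\ge B$, and *light* otherwise. For heavy $z$ we have $|p_0-p_1|\le A\le\rho/3$ and $\rho\ge1$, whence
$$p_0\ge\rho/3\ge N\gamma/3.\tag{4.4}$$

*Step 2: the priors.* For light $z$ put $\pi_0^z=\pi_1^z=\mu_0^z/p_0$. For heavy $z$, let $b$ be the mean of $\mu_0^z/p_0$. Write $g=g_+-g_-$, let $\check g(y)=g_-(2b-y)$, and put
$$\pi_0^z=\frac{\mu_0^z+g_-+\check g}M,\qquad\pi_1^z=\frac{\mu_1^z+g_++\check g}M,\qquad M=p_0+2\int g_-.$$
In both cases $\pi_0^z$ and $\pi_1^z$ are probability laws with the same mean as $\mu_0^z/p_0$.

Let $Z_i\sim\mathcal N(\theta_i,1)$. Given $Z_i$, draw $U_i\sim\pi_0^{Z_i}$ and $V_i\sim\pi_1^{Z_i}$, everything being independent for different $i$. Note that the densities of the $Z_i$ sum to $p_0$.

Fix $c=2^{-8}$, and write $[\mu]_z=\int e^{c(y-z)^2}d|\mu|(y)$ for a signed measure $\mu$. Since $\int e^{(y-z)^2/2}d\mu_j^z=N/\sqrt{2\pi}$, Jensen's inequality gives
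$$[\mu_0^z+\mu_1^z]_z\le\rho^{1-2c}N^{2c}\le(1+\rho)\gamma^{-2c}.\tag{4.5}$$
For heavy $z$ it also gives $e^{(b-z)^2/2}\le2/\gamma$, by (4.4). Using $(2b-y-z)^2\le8(b-z)^2+2(y-z)^2$, we get
$$[\,|g|+\check g\,]_z\le\kappa Be^{8c(b-z)^2}\le\kappa B\gamma^{-1/16}.\tag{4.6}$$

Let $\epsilon_j^z=p_0\pi_j^z-\mu_j^z$, $j=0,1$. For heavy $z$,
$$|\epsilon_j^z|\le(1-p_0/M)(\mu_0^z+\mu_1^z)+|g|+\check g,\qquad1-p_0/M\le\kappa B/(1+\rho).$$
For light $z$, $|\epsilon_j^z|\le\mu_0^z+\mu_1^z$ and $1+\rho\le2B$. In both cases (4.5) and (4.6) imply
$$[\epsilon_j^z]_z\le\kappa\tau\sqrt N\,\gamma^{1/16}.\tag{4.7}$$

For heavy $z$ we have $B\le3p_0$, so by Jensen's inequality the middle term of (4.6) is at most $\kappa\int e^{8c(y-z)^2}d\mu_0^z$. Hence
$$\int p_0(z)[\pi_j^z]_z\,dz\le\kappa\iint e^{8c(y-z)^2}d(\mu_0^z+\mu_1^z)(y)\,dz\le\kappa N.$$
The left side is $\sum_iEe^{c(U_i-Z_i)^2}$ for $j=0$, and the same sum with $V_i$ for $j=1$. As $c_0=c/4$, both $U$ and $V$ satisfy the assumption of Lemma 4.1 with center $\theta$.

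*Step 3: the priors are hard to distinguish.* Let $z$ be heavy. For $u\in\mathbb C$,
$$M\int e^{u(y-b)}d(\pi_0^z-\pi_1^z)=e^{u(z-b)+u^2/2}\sum_{j\ge k}c_ju^j/j!\,.$$
By (4.3) and the inequality $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$, the modulus of the right side is at most $\kappa A\gamma^{-1}e^{3|u|^2}$. Apply Cauchy's estimate on $|u|=\sqrt j$ and use (4.4). In the notation of Lemma 4.5 we find
$$m_j=0\quad(j<k),\qquad|m_j|\le\kappa\tau N^{-1/2}\gamma^{-2}e^{3j}\sqrt{j!}\quad(j\ge k).$$
By (4.4)–(4.6), the variance of $\pi_0^z$ satisfies $e^{c\sigma_0^2}\le[\pi_0^z]_z\le\kappa/\gamma$. Also $1/\gamma\le2^{4k}$. For $s\ge2e^3$, Lemma 4.5 thus gives
$$\chi^2(\pi_1^z*\varphi_s,\pi_0^z*\varphi_s)\le\kappa\tau^2N^{-1}\gamma^{-5}(e^3/s)^{2k}\le\kappa\tau^2N^{-1}(2^{10}e^3/s)^{2k}.$$
This is at most $1/N$ if $s=\kappa_3\tau$ with $\kappa_3$ large. For light $z$ the distance is zero. So the Kullback distance between $V+s\xi$ and $U+s\xi$ is at most $1$, even if the $Z_i$ are revealed.

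*Step 4: the priors nearly preserve $F$.* Let $w=w_\theta+w_{\theta'}$. Since $e^{-u^2}\le\kappa\Phi(u)$, Jensen's inequality gives
$$N^{-1}\sum_ie^{-a(x-\theta_i)^2}\le\kappa w(x)^a,\qquad0<a\le1,$$
and likewise for $\theta'$. Consequently
$$\gamma(x)\le\kappa w(x)^{1/2},\qquad\int e^{-c(x-z)^2}\gamma(z)\,dz\le\kappa w(x)^{c/2}.\tag{4.8}$$

The differences $E\ell_U(x)-\ell_\theta(x)$ and $E\ell_V(x)-\ell_{\theta'}(x)$ equal $\iint(y-x)_+\,d\epsilon_j^z(y)\,dz$ with $j=0$ and $j=1$ respectively. Write
$$(y-x)_+=(y-x)\mathbf 1\{z>x\}+R(x,y,z).$$
Then
$$0\le R\le(|y-z|-|x-z|)_+\le\kappa e^{c(y-z)^2-c(x-z)^2}.$$
By (4.7), Jensen's inequality and (4.8), the contribution of $R$ is at most
$$\kappa\tau\sqrt N\int e^{-c(x-z)^2}\gamma^{1/16}dz\le\kappa\tau\sqrt N\,w(x)^{c/32}\le\kappa\tau\sqrt N\,w(x)^\alpha.$$

The measure $\epsilon_0^z$ annihilates affine functions, and $\epsilon_1^z$ acts on them as $\mu_0^z-\mu_1^z$ does. So the affine part contributes nothing for $j=0$. For $j=1$ it contributes
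$$\sum_i(\theta_i-x)\Phi(\theta_i-x)-\sum_i(\theta'_i-x)\Phi(\theta'_i-x)=\Gamma(x)-(p_0-p_1)(x),$$
where $\Gamma=\bar\ell_\theta-\bar\ell_{\theta'}$. By (2.2), (4.3) and (4.8), the modulus of this expression is also at most $\kappa\tau\sqrt N\,w(x)^\alpha$.

Both $\Gamma$ and $\Gamma''=p_0-p_1$ are bounded by $\kappa\tau\sqrt N$. Hence so is $\Gamma'=-N(w_\theta-w_{\theta'})$. Since both weights are at least $N^{-1/2}$, we obtain $w\le\kappa\tau\min(w_\theta,w_{\theta'})$.

All these bounds remain valid after reflecting the real line. Together with Lemma 4.1 and Markov's inequality, they show that with probability at least $1-10^{-3}$ the pairs $(U,\theta)$ and $(V,\theta')$ satisfy the assumptions of Lemma 4.4 with $\lambda=\kappa\tau^{1+\alpha}$. On this event
$$|F(U)-F(\theta)|+|F(V)-F(\theta')|\le\kappa\tau^2Q.$$
Lemma 4.3 with $s=\kappa_3\tau$ completes the proof. ∎

### 4.2 Proof of Theorem 2.3

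We now regard $F$ as a function of random variables, or of their laws. Every joint law can be realized on $[0,1]$. So $F$ is subadditive on random variables, and $|F(U)-F(V)|\le\kappa\|U-V\|_p$. In this subsection the order $m$ is finite, and $\mathcal M$ is the space of variables with all moments finite.

**Lemma 4.6** *Let $U,V\in\mathcal M$, and suppose that their $j$-th cumulants differ by at most $\delta^j$ for $j\le m$. Then $|F(U)-F(V)|\le\kappa\delta$. In particular, $|F(U)|\le\kappa\|U\|_m$.*

**Proof.** By truncation we may assume that $U,V$ are bounded and $\delta>0$. Let $G_0$ be uniform on $[-1,1]$. Perturbing its density by polynomials, we see that the vectors of the first $m$ cumulants of laws on $[-1,1]$ fill a neighborhood of that of $G_0$. Cumulants add over independent sums. So for a suitable $\kappa$ there is $G_1$ with $|G_1|\le1$ such that the independent sums $U+\kappa\delta G_1$ and $V+\kappa\delta G_0$ have the same first $m$ moments. The values of $F$ at these sums coincide, which proves the first claim. For the second take $V=0$. ∎

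**Lemma 4.7** *Let $U,V\in\mathcal M$ have everywhere positive densities. Suppose that for all convex polynomials $P$ of degree at most $m$*
$$|EP(U)-EP(V)|\le\delta\big(\|P'(U)\|_{m'}+\|P'(V)\|_{m'}\big).$$
*Then $|F(U)-F(V)|\le\kappa\delta$.*

**Proof.** Let $\mu_s$ be the mixture of the laws of $U$ and $V$ with weights $1-s$ and $s$. By Lemma 4.6, $F(\mu_s)$ is continuous in $s$. Fix $s\in(0,1)$, and let $u$ be the quantile function of $\mu_s$. It is an increasing homeomorphism of $(0,1)$ onto $\mathbb R$.

By the Hahn–Banach theorem and Lemma 4.6, there is $\eta$ with $\|\eta\|_{m'}\le\kappa$ such that
$$F(u)=\int\eta u,\qquad F(g)\ge\int\eta g\quad\text{for all }g\in\mathcal M.$$
Consider the map which sends a polynomial $R$ of degree less than $m$ to the first $m$ moments of $u+R(u)$. Its differential at $0$ is invertible, because the Gram matrix of $1,u,\dots,u^{m-1}$ is nonsingular.

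Let $g$ be bounded and orthogonal to $1,u,\dots,u^{m-1}$. By the implicit function theorem, for small $|t|$ there is $R_t=O(t^2)$ such that $u+tg+R_t(u)$ has the same first $m$ moments as $u$. It then has the same value of $F$. Thus $t\int\eta g+O(t^2)\le0$, and so $\int\eta g=0$. It follows that $\eta=P'(u)$ for a polynomial $P$ of degree at most $m$.

For every rearrangement $g$ of $u$ we have $\int\eta g\le\int\eta u$. Exchanging two short intervals shows that $P'$ is nondecreasing, so $P$ is convex.

Now choose $R_t=O(t)$ so that $u+R_t(u)$ has the first $m$ moments of $\mu_{s+t}$. Then
$$F(\mu_{s+t})-F(\mu_s)\ge\int P'(u)R_t(u)=t\,(EP(V)-EP(U))+O(t^2).$$
From $\|P'(u)\|_{m'}\le\kappa$ we get $\|P'(U)\|_{m'}\le\kappa(1-s)^{-1/m'}$ and $\|P'(V)\|_{m'}\le\kappa s^{-1/m'}$. So the lower right derivative of $F(\mu_s)$ is at least $-\kappa\delta(s^{-1/m'}+(1-s)^{-1/m'})$. This is integrable, since $m'>1$. Hence $F(V)\ge F(U)-\kappa\delta$, and we conclude by symmetry. ∎

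We can now prove the theorem. Suppose that $m\ge3$ is odd, and let bounded $U,V$ have the same first $m-1$ moments. So do $U+\varepsilon G$ and $V+\varepsilon G$. No convex polynomial has degree $m$, so Lemma 4.7 applies to these variables with $\delta=0$. Letting $\varepsilon\to0$ gives $F(U)=F(V)$, contrary to the minimality of $m$.

Let $m$ be even. The upper bound in (2.4) follows from Lemma 4.6. If the lower bound fails, there are bounded $f_k$ with $\|f_k\|_m=1$, $\|f_k\|_1\to0$ and $F(\pm f_k)\to0$. By interpolation, $\|f_k\|_{m-1}\to0$.

Take bounded $U,V$ with the same first $m-1$ moments and $F(U)\ne F(V)$. Their $m$-th moments differ, say $EV^m-EU^m=a^m$ with $a>0$. The first $m$ moments of the independent sum $U+af_k$ tend to those of $V$. So $F(U+af_k)\to F(V)$ by Lemma 4.6, whereas $F(U+af_k)\to F(U)$ by subadditivity. This is a contradiction. ∎

### 4.3 Proof of the upper bounds in Theorem 2.4

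The first two lemmas do not involve $F$.

**Lemma 4.8** *For $m<\infty$ and $f\in\Sigma$, $E_fD_m(f)\le\kappa$.*

**Proof.** Let $U=f+\varepsilon G$, let $x_0$ be its median, and write a convex $P$ as $\sum_jb_jP_j$ with $P_j(x)=(x-x_0)^j$. Since $P'$ is monotone, $|P'(x_0)|\le2\|P'(U)\|_1$. Monotonicity and the equivalence of norms on polynomials also give, for $j\ge2$,
$$|P'(x)-P'(x_0)|=\max_{0\le s\le1}|P'(x_0+s(x-x_0))-P'(x_0)|\ge\kappa^{-1}|b_j||x-x_0|^{j-1}.$$
Hence $|b_j|\,\|(U-x_0)^{j-1}\|_{m'}\le\kappa\|P'(U)\|_{m'}$ for $1\le j\le m$.

Put $\Gamma=1+|\Pi_Jf-x_0|/\varepsilon$ and $B_j=\|\Gamma^{j-1}\|_{m'}\ge1$. By (3.2), $\|(U-x_0)^{j-1}\|_{m'}\asymp\varepsilon^{j-1}B_j$. It therefore suffices to prove that
$$E|\widehat I(P_j)-EP_j(U)|\le\kappa\varepsilon^jB_j.\tag{4.9}$$

The mean of $\widehat I(P_j)$ is $EP_j(\Pi_Jf+\varepsilon G)$, so the bias is at most $\kappa\varepsilon^j\int\Gamma^{j-1}\le\kappa\varepsilon^jB_j$. Next, $E\zeta_J^2(t)\le\kappa\varepsilon^2h^{-1/m}$. Expand in powers of $\zeta_J+i\zeta'_J$ and use the independence of the $1/h$ intervals. This gives
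$$\operatorname{Var}\widehat I(P_j)\le\kappa\varepsilon^{2j}\sum_{l=1}^jh^{1-l/m}\int\Gamma^{2(j-l)}.$$
For $m=1$ this proves (4.9).

For $m\ge2$ let $a=(m-l)/(m-1)\in[0,1]$, so that $j-l\le a(j-1)$. As $\Pi_Jf$ is a polynomial of bounded degree on each interval, $\|\Gamma^{j-1}\|_\infty\le\kappa h^{-1/m'}B_j$. Thus
$$\int\Gamma^{2(j-l)}\le\|\Gamma^{j-1}\|_\infty^a\|\Gamma^{j-1}\|_1^a\le\kappa h^{-(1-l/m)}B_j^2,$$
and (4.9) follows. ∎

**Lemma 4.9** *If $\Lambda$ is large enough, then $E_fD_\infty(f)\le\kappa$ for $f\in\Sigma$.*

**Proof.** By (3.2) and the usual bound for Gaussian maxima,
$$E\|\widetilde f_J-f\|_\infty\le\kappa\big(h^\beta+\sqrt{\log n/(nh)}\big)\le\kappa h^\beta.$$

In what follows, the constants in the exponents of $n$ depend on $\beta,L$ only. The variable $\zeta^z(t)+i\zeta'^z(t)$ is rotation invariant for every complex $z$. So the mean of $\widehat T(x,z)$ is
$$T(x,z)=\int_0^1\Psi((f^z-x)/\varepsilon)\,dt.$$
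For $|z|\le2^{\beta/2}$, (3.2) gives $|f^z-\Pi_Jf|\le\kappa h^\beta$. By (3.4), $|T(x,z)-T(x,0)|\le\kappa n^{\kappa/\Lambda}$ on this disc. So at $z=1$ the Taylor polynomial of degree $K$ differs from $T(x,1)$ by at most $\kappa n^{\kappa/\Lambda}2^{-\beta K/2}$. Since $f^1=\Pi_{J+K}f$, we also have $|T(x,1)-T_f(x)|\le\kappa2^{-\beta K}\log n$.

For $|z|=1/2$, (3.2) gives
$$E|\zeta^z(t)|^2\le\kappa/(nh)\le\kappa\varepsilon^2\Lambda^{-2}\log n.$$
Let $q=1/\nu$. The difference $\widehat T(x,z)-T(x,0)$ is a sum of $1/h$ independent integrals over dyadic intervals. By (3.4), each has $L_q$ norm at most $\kappa hn^{\kappa/\Lambda}$. The Marcinkiewicz–Zygmund inequality yields
$$\|\widehat T(x,z)-T(x,z)\|_q\le\kappa h^{1/2}n^{\kappa/\Lambda}.$$
By Cauchy's formula on $|z|=1/2$, passing to the Taylor polynomial at $z=1$ multiplies this bound by at most $2^{K+1}\le2h^{-1/4}$.

Altogether, for $\Lambda$ large,
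$$\|\widehat T(x)-T_f(x)\|_q\le\kappa n^{\kappa/\Lambda}h^{\min(1,\beta)/8}\log n\le\kappa n^{-2\nu}.$$
The expected maximum over $\mathcal X$ is then at most $\kappa n^{1/q-2\nu}=\kappa n^{-\nu}$. ∎

**Lemma 4.10** *Let $f,g$ be bounded, $\|f-g\|_\infty\le A$ and $\varepsilon\sup_x|T_f(x)-T_g(x)|\le\eta$. Then*
$$|F(f)-F(g)|\le\kappa(\varepsilon+A^{1-1/p}\eta^{1/p}).$$

**Proof.** We may assume $0<\eta\le A$. Let $u,v$ be the decreasing quantile functions of $f+\varepsilon Z$ and $g+\varepsilon Z$. Then $|F(u)-F(f)|+|F(v)-F(g)|\le\kappa\varepsilon$ and $|u-v|\le A$. The identity $\int_0^su=\min_x(sx+\int(u-x)_+)$ and (3.5) give $|\int_0^s(u-v)|\le\eta$ for all $s$.

Put $c=\int_0^1(u-v)$, $s_0=\eta/(2A)$ and $v_0=4A(\mathbf 1_{[0,s_0]}-\mathbf 1_{[1-s_0,1]})$. Then
$$\int_0^s(u-c-v)\le2\min\{As,A(1-s),\eta\}\le\int_0^sv_0,$$
with equality at $s=1$. So $u-c$ is majorized by the decreasing function $v+v_0$. Averaging over dyadic intervals and using continuity on $L_p$, we get $F(u-c)\le F(v+v_0)$. Hence $F(u)\le F(v)+\kappa(|c|+\|v_0\|_p)$. Here $|c|\le\eta$ and $\|v_0\|_p=4A(\eta/A)^{1/p}$. Exchanging $f$ and $g$ completes the proof. ∎

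We claim that, if $F$ has order $m$, then for all $f,g\in\Sigma$
$$|F(f)-F(g)|\le\kappa\,\tau\,\varrho_n(m),\qquad\tau=1+D_m(f)+D_m(g).\tag{4.10}$$
Note that $\varepsilon\asymp\varrho_n(m)$ in both constructions of Section 3.2. For $m<\infty$, (4.10) follows from Lemma 4.7 applied to $f+\varepsilon G$ and $g+\varepsilon G$ with $\delta=\tau\varepsilon$.

For $m=\infty$ we have $\|f-g\|_\infty\le\tau\varepsilon\log n$, and $|T_f-T_g|\le\tau n^{-\nu}$ on $\mathcal X$. The latter bound extends to $\mathbb R$ with an extra factor $\kappa$. Indeed, $T_f$ and $T_g$ are Lipschitz with constant $1/\varepsilon$, and $1/(n\varepsilon)\le\kappa n^{-\nu}$. Moreover $0\le\Psi(y)-y_+\le\kappa/|y|$, so on each of the rays $x\ge2$ and $x\le-2$ the function $T_f-T_g$ varies by at most $\kappa\varepsilon\le\kappa n^{-\nu}$. Now Lemma 4.10 gives (4.10).

By Lemmas 4.8 and 4.9, the contrast (3.6) at the true $f$ has bounded expectation. Hence $E_fD_m(\widehat f_n)\le\kappa$, provided $n\ge m$ when $m$ is finite. Taking $g=\widehat f_n$ in (4.10) proves the upper bound in model (2.3).

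It remains to consider model (2.1). For $m<\infty$, use (3.3) with the step function $Y$ in place of $\widetilde f_J$, with $h=1/N$ and $\varepsilon=N^{-1/(2m)}$, and minimize over $\mathbb R^N$. The proof of Lemma 4.8 applies with zero bias, and Lemma 4.7 bounds the risk by $\kappa\varepsilon$.

For $m=\infty$ take $\varepsilon=2/\sqrt{\log N}$. The density of $\varepsilon Z$ equals $\varphi*\chi$, where $\widehat\chi(u)=e^{u^2/2}Ee^{iu\varepsilon Z}$ vanishes for $|u|>1/\varepsilon$. Thus
$$\|\chi\|_1\le\kappa(\|\widehat\chi\|_2+\|\widehat\chi'\|_2)\le\kappa e^{1/\varepsilon^2}=\kappa N^{1/4}.$$
By (2.2), Lemma 4.10 applies to $\widehat\theta$ and $\theta$ with $A=\widehat\tau\sqrt{\log(eN)}$ and $\eta=\kappa\widehat\tau N^{-1/4}$. The risk is again at most $\kappa\varepsilon$. ∎

### 4.4 Proof of the lower bounds in Theorem 2.4

We follow the scheme of two product priors of Lepski, Nemirovski and Spokoiny (1999). For infinite order, no quantitative information on the non-smoothness of $F$ is available, and the priors have to be produced from a single pair of laws. Increasing $p$, we may assume that it is an integer.

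**Lemma 4.11** *There are $\Delta,\kappa_4>0$ with the following property. Let*
$$(s_N,a_N)=(\kappa_4N^{1/(2m)},\,1)\ \text{ if }m<\infty,\qquad(s_N,a_N)=(\kappa_4\sqrt{\log N},\,\kappa_4\log N)\ \text{ if }m=\infty.$$
*For all large $N$ there exist laws $\pi_0,\pi_1$ such that*
$$|F(\pi_0)-F(\pi_1)|\ge\Delta,\qquad\int|y|^{p+1}d\pi_j\le\kappa,\qquad\pi_j(|y|>a_N)=o(1/N),$$
*and the total variation distance between $(\pi_0*\varphi_{s_N})^{\otimes N}$ and $(\pi_1*\varphi_{s_N})^{\otimes N}$ is at most $1/2$.*

**Proof.** Let $m<\infty$. By the definition of the order and by homogeneity, there are laws $\pi_0,\pi_1$ on $[-1,1]$ with the same first $m-1$ moments and different values of $F$. Lemma 4.5 bounds the $\chi^2$ distance for one coordinate by $\kappa s_N^{-2m}\le1/(2N)$. It remains to apply Pinsker's inequality.

Let $m=\infty$. Take laws $\mu_0,\mu_1$ on $[-1,1]$ with the same first $p$ moments and $|F(\mu_0)-F(\mu_1)|=2\Delta>0$. Let $\chi$ be a real Schwartz function whose Fourier transform equals $1$ on $[-2,2]$. Put
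$$\chi_k(y)=\chi(y)\Big(\frac{\sin(y/k)}{y/k}\Big)^k,\qquad k=\lceil2\log N\rceil.$$
The second factor is the characteristic function of a law on $[-1,1]$. So $\widehat\chi_k=1$ on $[-1,1]$, and the Schwartz seminorms of $\chi_k$ are bounded uniformly in $k$. Also $|\chi_k(y)|\le e^{-k}|\chi(y)|$ for $|y|\ge ek$.

For $B\ge1$ let $g=(\mu_0-\mu_1)*B^{-1}\chi_k(\cdot/B)$. Since $\mu_0-\mu_1$ annihilates polynomials of degree at most $p$, we have $\int g=0$, and Taylor's formula gives
$$|g(y)|\le\kappa B^{-p-2}(1+|y|/B)^{-p-3}$$
with $\kappa$ independent of $B$ and $k$. Hence $\int(1+|y|^p)|g|\le\kappa/B$ and $\int|y|^{p+1}|g|\le\kappa$. Define
$$\pi_0=\frac{\mu_0+g_-}{1+\int g_-},\qquad\pi_1=\frac{\mu_1+g_+}{1+\int g_+}.$$
The obvious coupling gives $|F(\pi_j)-F(\mu_j)|\le\kappa B^{-1/p}$. We fix $B$ so that this is at most $\Delta/2$. The tail condition holds for large $\kappa_4$, because $\pi_j(|y|>eBk+1)\le\kappa e^{-k}\le\kappa N^{-2}$.

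The characteristic functions of $\pi_0$ and $\pi_1$ coincide on $[-1/B,1/B]$. By Fourier inversion, for large $\kappa_4$,
$$\|(\pi_0-\pi_1)*\varphi_{s_N}\|_\infty\le\kappa e^{-s_N^2/(2B^2)}\le\kappa N^{-4}.$$
Integrate this bound over $[-N^2,N^2]$, and use Markov's inequality outside this interval. The total variation distance for one coordinate is at most $\kappa s_NN^{-2}=o(1/N)$. ∎

Let $\theta_1,\dots,\theta_N$ be independent with law $\pi_j$. The moments of order $p+1$ are bounded, so the Wasserstein distance of order $p$ between the empirical law and $\pi_j$ tends to $0$ in probability. (Truncate, round to a finite grid, and apply Chebyshev's inequality to the frequencies.) Regarding $\theta$ as a step function, we conclude that with probability tending to one
$$|F(\theta)-F(\pi_j)|\le\Delta/8,\qquad\|\theta\|_p\le\kappa,\qquad\|\theta\|_\infty\le a_N.\tag{4.11}$$

In model (2.1) take the signal $\sigma\theta/s_N$. By Lemma 4.11, the error probabilities of any test between the two priors sum to at least $1/2$. With (4.11) this gives $\mathcal R_s(F,N)\ge c/s_N$, as required.

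In model (2.3), fix an infinitely differentiable $\psi$ supported in $(0,1)$ with $0\le\psi\le1$, and put
$$f_\theta(t)=\varepsilon\sum_{i=1}^N\theta_i\psi(Nt-i+1),\qquad\varepsilon=c_1N^{-\beta}/a_N.$$
Then $\|f_\theta/\varepsilon-\theta\|_p=\|\theta\|_p\|1-\psi\|_{L_p[0,1]}$. We choose $\psi$ so close to $1$ that $|F(f_\theta)-\varepsilon F(\pi_j)|\le\varepsilon\Delta/4$ on the event (4.11). For $c_1$ small, $f_\theta\in\Sigma$ on this event.

The coefficients of $X$ against the $N$ bumps are sufficient. They form a sequence model for $\theta$ with noise level
$$\frac{\sqrt{N/n}}{\varepsilon\|\psi\|_2}\ge\frac{a_NN^{\beta+1/2}}{c_1\sqrt n}.$$
Take
$$N=\lceil n^{1/(2\beta+1-1/m)}\rceil\ \text{ if }m<\infty,\qquad N=\lceil(n/\log n)^{1/(2\beta+1)}\rceil\ \text{ if }m=\infty.$$
For $c_1$ small the noise level is then at least $s_N$. So the same testing argument gives $\mathcal R^*(F,n)\ge c\varepsilon$. Since $\varepsilon\asymp\varrho_n(m)$, Theorem 2.4 is proved. ∎
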